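# A short complexity proof for nonsymmetric conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the complexity theorem for Nesterov's predictor-corrector method on a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. The method and its step-size rule are unchanged and, as in the original theorem, it starts near the primal central path. We obtain the same bound on the number of correction steps, and a slightly better constant in the $O(\sqrt\nu\ln\frac1\epsilon)$ bound on the number of iterations, for all parameters allowed by that theorem. The proof rests on one estimate for the functional proximity measure, applied to the lifted point and to a rescaled copy of the predicted point. No derivative of the dual barrier is used.

**Keywords:** conic problems, interior-point methods, self-concordant barriers, affine-scaling direction, functional proximity measure

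## 1 Introduction

**Motivation.** In [4], Nesterov extended the affine-scaling direction of self-scaled optimization [7] to arbitrary proper cones. His method centers a primal point $u$ up to an accuracy $\beta$ and lifts it to a primal-dual pair $(x,s)$. Then it moves along the affine-scaling direction until the functional proximity measure $\Omega$ of [2] has grown by an amount controlled by a second parameter $\gamma$. The main complexity result is Theorem 4 in [4]. It states that if $\beta,\gamma\in(0,1)$ and

$$
\rho \stackrel{\rm def}{=} \gamma\cdot\frac{1-\beta}{1+\beta}-2\beta>0, \tag{1.1}
$$

then the duality gap decreases as $e^{-\rho k/\sqrt\nu}$, and the length of each correction phase is bounded by an explicit function of $\beta$ and $\gamma$.

The difficult part is the lower bound on the predictor step. In [4], the barriers are expanded at $x$ and $s$, whereas the direction is defined by the Hessian at $u$. Connecting these points requires a remainder estimate for the gradient of each barrier, an approximate scaling relation between the two gradients, a bound on the derivative of $\Omega$ along the direction, and a comparison of Hessians in both spaces. The dual version of the method [5] is also analyzed through the growth of $\Omega$, and the same remainder estimate is among its tools. Other methods for general cones [8, 9, 11, 12] have the same order of complexity. However, they use different neighborhoods and step-size rules, so their analysis does not give the theorem of [4].

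In this paper we expand only at $u$, where all first-order terms cancel exactly. We combine this with the fact that $\Omega$ is invariant under separate scalings of its two arguments. After such a scaling, the predictor moves the primal and the dual points by *opposite* vectors, and the parallelogram identity bounds the step from below. All the auxiliary estimates listed above become unnecessary, and so does the central path itself. We obtain the theorem with $\rho$ replaced by the larger constant $\frac{\gamma}{1+\beta}-2\beta$.

Several ingredients are known. Our Lemma 1 extends the computation behind inequality (3.8) in [4] from equal to arbitrary displacements; see also Lemma 4.1 in [1] for bounds on a proximity measure by local norms. Lemmas 2 and 3 are from [4], and we prove them again. Representation (2.2) appears in Lemma 3 of [5]. The difference of the scaled primal and dual directions is a familiar object in linear optimization [10], and its norm is computed in the proof of Lemma 3 in [4]. To the best of our knowledge, the step-size argument of Section 4 is new. We do not reprove the intermediate estimates of [4] that it bypasses, nor the independent results of that paper on the $p$-cone.

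**Contents.** In Section 2 we prove the basic estimate for $\Omega$. In Section 3 we treat the correction process and the lifting. In Section 4 we bound the predictor step from below. Section 5 contains the complexity theorem. In Section 6 we obtain the corresponding estimates for Phase I from the same bound.

**Notation and generalities.** Let $E$ be a finite-dimensional real space, $K\subset E$ a proper cone (closed, convex, pointed, with nonempty interior), and $K^*\subset E^*$ its dual. We fix a self-concordant barrier $F$ for $K$ with parameter $\nu\ge1$, satisfying $F(\tau x)=F(x)-\nu\ln\tau$ for $\tau>0$. Its Hessians are positive definite, and we write $\|h\|_u=\langle F''(u)h,h\rangle^{1/2}$. Differentiating the homogeneity relation gives

$$
F'(u)=-F''(u)u,\qquad \|u\|_u^2=\nu,\qquad F''(\tau u)=\tau^{-2}F''(u). \tag{1.2}
$$

Denote $\omega(r)=-r-\ln(1-r)$ and $\omega_*(r)=r-\ln(1+r)$. We need two textbook inequalities (Theorems 4.1.5, 4.1.7 and 4.1.8 in [3], where the names $\omega$ and $\omega_*$ are interchanged). If $u,u+h\in\operatorname{int}K$, then

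$$
F(u+h)\ \ge\ F(u)+\langle F'(u),h\rangle+\omega_*(\|h\|_u). \tag{1.3}
$$

If $u\in\operatorname{int}K$ and $\|h\|_u<1$, then $u+h\in\operatorname{int}K$ and

$$
F(u+h)\ \le\ F(u)+\langle F'(u),h\rangle+\omega(\|h\|_u). \tag{1.4}
$$

Elementary maximization shows that $\omega(a)=\max_{r\ge0}\{ar-\omega_*(r)\}$ for $a\in[0,1)$. Finally, the dual barrier

$$
F_*(s)=\sup_{x\in\operatorname{int}K}\{-\langle s,x\rangle-F(x)\}
$$

is finite exactly on $\operatorname{int}K^*$ (Section 2.4 in [6]). By its definition, $F_*(\tau s)=F_*(s)-\nu\ln\tau$.

## 2 Primal-dual problem and proximity measure

For $c\in E^*$, $b\in R^m$ and a linear operator $A:E\to R^m$, consider the pair of problems

$$
\min_x\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad 
\max_{s,y}\{\langle b,y\rangle:\ s+A^*y=c,\ s\in K^*\}.
$$

A point $z=(x,s,y)$ is *strictly feasible* if it satisfies the linear equations, $x\in\operatorname{int}K$, and $s\in\operatorname{int}K^*$. Its duality gap is $\langle c,x\rangle-\langle b,y\rangle=\langle s,x\rangle>0$, and its *penalty value* is $t(z)=\nu/\langle s,x\rangle$.

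For any $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, the *functional proximity measure* is

$$
\Omega(x,s)=F(x)+F_*(s)+\nu\ln\frac{\langle s,x\rangle}{\nu}+\nu. \tag{2.1}
$$

We also write $\Omega(z)=\Omega(x,s)$. Minimizing $\tau\langle s,x\rangle-\nu\ln\tau$, we see that

$$
\Omega(x,s)=\min_{\tau>0}\big\{\tau\langle s,x\rangle+F(x)+F_*(\tau s)\big\}, \tag{2.2}
$$

with the minimum attained at $\tau=\nu/\langle s,x\rangle$. Hence $\Omega\ge0$ by the definition of $F_*$. Moreover, (2.1) gives

$$
\Omega(\tau_1x,\tau_2s)=\Omega(x,s),\qquad \tau_1,\tau_2>0. \tag{2.3}
$$

**Lemma 1** *Let $u\in\operatorname{int}K$ and $H=F''(u)$. If $\|p\|_u<1$ and $\|q\|_u<1$, then $u+p\in\operatorname{int}K$, $H(u+q)\in\operatorname{int}K^*$, and*

$$
\Omega\big(u+p,\,H(u+q)\big)\ \le\ \langle Hp,q\rangle+\omega(\|p\|_u)+\omega(\|q\|_u). \tag{2.4}
$$

**Proof:**
For any $h$ with $u+h\in\operatorname{int}K$, relations (1.2) and (1.3) give

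$$
\begin{aligned}
\langle H(u+q),u+h\rangle+F(u+h)
&\ \ge\ F(u)+\nu+\langle Hu,q\rangle+\langle Hq,h\rangle+\omega_*(\|h\|_u)\\
&\ \ge\ F(u)+\nu+\langle Hu,q\rangle-\omega(\|q\|_u),
\end{aligned}
$$

where we used $\langle Hq,h\rangle\ge-\|q\|_u\|h\|_u$. This is an upper bound on $F_*(H(u+q))$, so $H(u+q)\in\operatorname{int}K^*$. Together with (1.4) and (1.2), we have

$$
\begin{aligned}
F_*(H(u+q))&\ \le\ -F(u)-\nu-\langle Hu,q\rangle+\omega(\|q\|_u),\\
F(u+p)&\ \le\ F(u)-\langle Hu,p\rangle+\omega(\|p\|_u),\\
\langle H(u+q),u+p\rangle&\ =\ \nu+\langle Hu,p\rangle+\langle Hu,q\rangle+\langle Hp,q\rangle.
\end{aligned}
$$

Add these three lines and take $\tau=1$ in (2.2). □

## 3 Primal correction and lifting

Let $t>0$, $u\in\operatorname{int}K$ and $Au=b$. The Newton step $\delta=\delta_t(u)$ for the function $f_t(u)=t\langle c,u\rangle+F(u)$ is defined by the system

$$
tc+F'(u)+F''(u)\delta=tA^*y,\qquad A\delta=0. \tag{3.1}
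$$

Put $\lambda_t(u)=\|\delta_t(u)\|_u$. The *correction process* for a strictly feasible point $z=(x,s,y)$ is as follows.

> **Correction**
>
> **1.** Set $t=t(z)$ and $u=x$.
>
> **2.** While $\lambda_t(u)>\beta$, replace $u$ by $u+\dfrac{\delta_t(u)}{1+\lambda_t(u)}$.
>
> **Output:** the last point $u$.

**Lemma 2** *For $\beta>0$, the correction process makes at most $\Omega(z)/\omega_*(\beta)$ steps.*

**Proof:**
Multiplying (3.1) by $\delta$, we get $\langle f_t'(u),\delta\rangle=-\lambda^2$, where $\lambda=\lambda_t(u)$. By (1.4), each step stays in $\operatorname{int}K$ and decreases $f_t$ by at least

$$
\frac{\lambda^2}{1+\lambda}-\omega\Big(\frac{\lambda}{1+\lambda}\Big)=\omega_*(\lambda)>\omega_*(\beta).
$$

On the other hand, $c-s$ is constant on the set $\{u:Au=b\}$. Hence every iterate $u$ satisfies

$$
f_t(x)-f_t(u)=t\langle s,x\rangle+F(x)-\big[t\langle s,u\rangle+F(u)\big]
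\le t\langle s,x\rangle+F(x)+F_*(ts)\stackrel{(2.2)}{=}\Omega(z).\qquad\square
$$

Given a solution $(\delta,y)$ of (3.1), the *lifting* of $u$ is the point

$$
z_t(u)=(x,s,y),\qquad x=u-\delta,\qquad s=c-A^*y. \tag{3.2}
$$

It satisfies the linear equations of both problems. By (3.1) and (1.2),

$$
ts=-F'(u)-F''(u)\delta=F''(u)x. \tag{3.3}
$$

**Lemma 3** *If $\lambda_t(u)\le\beta<1$, then $z=z_t(u)$ is strictly feasible, and*

$$
\Omega(z)\le\beta^2+2\omega(\beta), \tag{3.4}
$$

$$
(\sqrt\nu-\beta)^2\ \le\ t\langle s,x\rangle=\|x\|_u^2\ \le\ (\sqrt\nu+\beta)^2. \tag{3.5}
$$

**Proof:**
In view of (3.3) and (2.3), strict feasibility and (3.4) follow from Lemma 1 with $p=q=-\delta$. For (3.5), use (3.3), the equality $\|u\|_u=\sqrt\nu$, and the triangle inequality. □

## 4 Step along the affine-scaling direction

Let $z=z_t(u)$ and $w=\sqrt t\,u$, so that $F''(w)=\frac1tF''(u)$. The *affine-scaling direction* $\Delta z=(\Delta x,\Delta s,\Delta y)$ is defined by

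$$
\Delta s+F''(w)\Delta x=s,\qquad A\Delta x=0,\qquad \Delta s+A^*\Delta y=0. \tag{4.1}
$$

Let us show that $\Omega$ cannot reach the level $\omega(\gamma)$ along this line until the duality gap has changed by a definite factor.

**Theorem 1** *Let $0<2\beta<\gamma<1$ and $\lambda_t(u)\le\beta$. Let $\alpha\in R$ be such that $\tilde z=(\tilde x,\tilde s,\tilde y)=z-\alpha\Delta z$ is strictly feasible. Then*

$$
\langle\tilde s,\tilde x\rangle=(1-\alpha)\langle s,x\rangle. \tag{4.2}
$$

*If, in addition, $\Omega(\tilde z)\ge\omega(\gamma)$, then*

$$
|\ln(1-\alpha)|\ >\ \frac{\gamma}{\sqrt\nu+\beta}. \tag{4.3}
$$

**Proof:**
Write $H=F''(u)$, $\|\cdot\|=\|\cdot\|_u$, and $d=2\Delta x-x$. By (3.3) and the first equation in (4.1),

$$
\Delta x=\tfrac12(x+d),\qquad t\Delta s=\tfrac12H(x-d).
$$

The other two equations give $\langle\Delta s,\Delta x\rangle=0$, that is, $\|d\|=\|x\|$. Further,

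$$
\tilde x=\big(1-\tfrac\alpha2\big)x-\tfrac\alpha2d,\qquad 
t\tilde s=H\Big[\big(1-\tfrac\alpha2\big)x+\tfrac\alpha2d\Big].
$$

Therefore $t\langle\tilde s,\tilde x\rangle=(1-\alpha)\|x\|^2$, which is (4.2). In particular, $\alpha<1$.

Put $\kappa=\frac{\alpha}{2-\alpha}\in(-1,1)$ and $h=\kappa d$. Dividing both points by $1-\frac\alpha2$, we obtain

$$
\Omega(\tilde z)\stackrel{(2.3)}{=}\Omega\big(x-h,\,H(x+h)\big).
$$

The right-hand side has the form (2.4), with $p=-\delta-h$ and $q=-\delta+h$.

Suppose that $\|h\|\le\gamma/2$. Since $\|\delta\|\le\beta<\gamma/2$, both $\|p\|$ and $\|q\|$ are smaller than $\gamma$. Denote $\mu=\omega(\gamma)/\gamma^2$. The expansion $\omega(r)=\sum_{j\ge2}r^j/j$ shows that $\mu\ge\frac12$, and that $\omega(r)\le\mu r^2$ on $[0,\gamma]$. Hence, by Lemma 1 and the parallelogram identity,

$$
\begin{aligned}
\Omega(\tilde z)&\ \le\ \|\delta\|^2-\|h\|^2+\mu\big(\|\delta+h\|^2+\|\delta-h\|^2\big)\\
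&\ =\ (2\mu+1)\|\delta\|^2+(2\mu-1)\|h\|^2\ <\ 4\mu\cdot\frac{\gamma^2}{4}\ =\ \omega(\gamma).
\end{aligned}
$$

Thus, $\Omega(\tilde z)\ge\omega(\gamma)$ forces $|\kappa|\cdot\|x\|=\|h\|>\gamma/2$. Since $1-\alpha=\frac{1-\kappa}{1+\kappa}$, we conclude that

$$
|\ln(1-\alpha)|=\ln\frac{1+|\kappa|}{1-|\kappa|}\ \ge\ 2|\kappa|\ >\ \frac{\gamma}{\|x\|}\ \stackrel{(3.5)}{\ge}\ \frac{\gamma}{\sqrt\nu+\beta}.\qquad\square
$$

## 5 Complexity of the non-symmetric method

The following scheme is method (5.6) of [4], with its prediction step written out.

> **Non-symmetric predictor-corrector method**
>
> **Input:** $u_0\in\operatorname{int}K$ and $t_0>0$ with $Au_0=b$ and $\lambda_{t_0}(u_0)\le\beta$.
>
> **Iteration $k\ge0$:**
>
> **1.** Form $z_k=(x_k,s_k,y_k)=z_{t_k}(u_k)$ by (3.2), and $\Delta z_k$ by (4.1).
>
> **2.** Choose $\alpha_k>0$ such that $\tilde z_k=z_k-\alpha_k\Delta z_k$ is strictly feasible and
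> $$\Omega(\tilde z_k)=\Omega(z_k)+\beta^2\gamma+\omega(\gamma). \tag{5.1}$$
>
> **3.** Set $t_{k+1}=t(\tilde z_k)$. Let $u_{k+1}$ be the output of the correction process for $\tilde z_k$.

As in [4], we assume that a solution of (5.1) is found at each iteration (see Remark 1). Any solution may be taken.

**Theorem 2** *Let $\beta,\gamma\in(0,1)$ satisfy*

$$
\hat\rho\stackrel{\rm def}{=}\frac{\gamma}{1+\beta}-2\beta>0.
$$

*Then, for all $k\ge0$,*

$$
\langle s_k,x_k\rangle\le\langle s_0,x_0\rangle\, e^{-\hat\rho k/\sqrt\nu},
\qquad t_k\ge t_0\,e^{\hat\rho k/\sqrt\nu}. \tag{5.2}
$$

*Each correction process makes at most*

$$
\frac{2\omega(\beta)+\beta^2(1+\gamma)+\omega(\gamma)}{\omega_*(\beta)} \tag{5.3}
$$

*steps.*

**Proof:**
The condition $\lambda_{t_k}(u_k)\le\beta$ holds initially and is restored by each correction process. The bound (5.3) follows from Lemma 2, (5.1) and (3.4).

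Further, $\hat\rho>0$ implies $2\beta<\gamma$. Since $\Omega(z_k)\ge0$, equation (5.1) gives $\Omega(\tilde z_k)\ge\omega(\gamma)$. So Theorem 1 applies, with $\alpha_k\in(0,1)$. Using $\sqrt\nu+\beta\le(1+\beta)\sqrt\nu$, we get

$$
\frac{\nu}{t_{k+1}}\stackrel{(4.2)}{=}(1-\alpha_k)\langle s_k,x_k\rangle
\stackrel{(4.3)}{\le}e^{-\frac{\gamma}{(1+\beta)\sqrt\nu}}\,\langle s_k,x_k\rangle,
\qquad
\langle s_k,x_k\rangle\stackrel{(3.5)}{\le}e^{\frac{2\beta}{\sqrt\nu}}\,\frac{\nu}{t_k}.
$$

These inequalities hold for every $k\ge0$. Chaining them in the two possible orders gives the two estimates (5.2). □

Since $\hat\rho=\rho+\frac{\beta\gamma}{1+\beta}>\rho$, Theorem 2 contains Theorem 4 of [4] for all parameters satisfying (1.1). The first estimate in (5.2) concerns the lifted points. The second one gives the same rate for the predicted points, whose duality gaps are $\nu/t_{k+1}$. In particular, $\langle s_k,x_k\rangle\le\epsilon$ as soon as $k\ge\frac{\sqrt\nu}{\hat\rho}\ln\frac{\langle s_0,x_0\rangle}{\epsilon}$.

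**Remark 1** *Equation (5.1) has a solution unless $z_k-\Delta z_k$ is optimal. Indeed, by (4.2), the strictly feasible steps $\alpha\ge0$ form an interval $[0,\bar\alpha)$ with $\bar\alpha\le1$. If $\bar\alpha<1$, then the gap stays away from zero while one of the barriers blows up. So $\Omega\to\infty$ as $\alpha\to\bar\alpha$, and (5.1) is solvable by continuity. If $\bar\alpha=1$, then $z_k-\Delta z_k$ is feasible and has zero gap.*

**Remark 2** *The proof does not need an exact line search. Any strictly feasible step $\alpha_k>0$ with $\omega(\gamma)\le\Omega(\tilde z_k)\le M$ gives (5.2), with at most $M/\omega_*(\beta)$ correction steps.*

## 6 Complexity of Phase I

Let $v_0\in\operatorname{int}K$ satisfy $Av_0=b$. Phase I of [4] replaces $c$ by $-F'(v_0)$, so that $\lambda_1(v_0)=0$. It runs the scheme of Section 5 from the point $v_0$ and the penalty value $\tau_0=1$, but in the opposite direction:

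$$
\tilde z_k=z_k+\alpha_k\Delta z_k,\qquad\alpha_k>0,\qquad\tau_{k+1}=t(\tilde z_k).
$$

Again, we assume that each step is strictly feasible and solves (5.1).

**Theorem 3** *Let $\beta,\gamma\in(0,1)$ satisfy (1.1). Then, as long as Phase I runs,*

$$
\tau_k\le\exp\Big(-\frac{\rho k}{\sqrt\nu-\beta}\Big),
$$

*and the length of each correction process is bounded by (5.3).*

**Proof:**
The bound (5.3) is obtained as before. Theorem 1 with $\alpha=-\alpha_k$ gives

$$
\frac{\nu}{\tau_{k+1}}=(1+\alpha_k)\langle s_k,x_k\rangle
\ \stackrel{(4.3),(3.5)}{\ge}\ e^{\frac{\gamma}{\sqrt\nu+\beta}}\Big(1-\frac{\beta}{\sqrt\nu}\Big)^2\frac{\nu}{\tau_k}.
$$

Note that $-\ln\big(1-\frac{\beta}{\sqrt\nu}\big)\le\frac{\beta}{\sqrt\nu-\beta}$ and $\frac{\sqrt\nu-\beta}{\sqrt\nu+\beta}\ge\frac{1-\beta}{1+\beta}$. Therefore

$$
\ln\frac{\tau_{k+1}}{\tau_k}\le\frac{2\beta}{\sqrt\nu-\beta}-\frac{\gamma}{\sqrt\nu+\beta}\le-\frac{\rho}{\sqrt\nu-\beta}.\qquad\square
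$$

This contains Theorem 5 of [4], where the same estimates are stated with the smaller constant $\frac{\gamma(1-\beta)^2}{\gamma(1-\beta)+\beta+1}-2\beta$ in place of $\rho$.
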